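# The smallest remainder in the limit expression for James-Stein risk

Claude

*Autonomous unpublished manuscript*

Abbreviated title: SMALLEST REMAINDER

Key words and phrases: James-Stein estimator, oracle inequality, minimax regret, Airy function.

AMS subject classification: Primary 62C20, secondary 62J07, 62F10.

## ABSTRACT

For a $p$-variate normal mean $\theta$, with identity covariance and squared error loss, the relative risk of the James-Stein estimator is known to exceed $c/(1+c)$, where $c=|\theta|^2/p$, by at most $2/p$. We show that, as $p\to\infty$, the smallest constant that any estimator can put in place of 2 is $2-4ap^{-1/3}$ plus a positive term of exact order $p^{-1/2}$. Here $-a=-2.338\ldots$ is the largest zero of the Airy function. An explicit minimax estimator attains this value to within $O(p^{-1/2})$, whereas the positive part estimator attains only $2-2(2\log p/p)^{1/2}+O(p^{-1/2})$. Among estimators that dominate either James-Stein rule, the answer has the same form with $a$ replaced by $1.986\ldots$. These expansions also hold for the regret relative to the best equivariant estimator that knows $|\theta|$.

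## 1. INTRODUCTION

Casella and Hwang (1982) proved that the risk of the James-Stein estimator, divided by that of the maximum likelihood estimator, tends to $c/(1+c)$ when $|\theta|^2/p\to c$, and that the same is true of the positive part version. We ask how closely an estimator can approach this limit, uniformly in $\theta$.

Let $X\sim N_p(\theta,I)$ with $p\ge5$, and let $R(\theta,\delta)=E|\delta(X)-\theta|^2$. Write
$$n=p-2,\quad W=|X|^2,\quad \lambda=|\theta|^2,\quad c=\lambda/p,\quad m=p+\lambda .$$
The two estimators are $\delta^{js}=(1-n/W)X$ and $\delta^+=(1-n/W)_+X$. We use two benchmarks. The first, $B_1(\theta)=pc/(1+c)$, is the least risk at $\theta$ of a constant multiple of $X$. The second, $B_2(\theta)\le B_1(\theta)$, is the least risk at $\theta$ of an estimator $h(W)X$, which is also the minimax risk when $|\theta|$ is known. Put
$$L_i(\theta,\delta)=R(\theta,\delta)-B_i(\theta),\qquad\text{so that}\qquad \frac{R(\theta,\delta)}{R(\theta,X)}=\frac c{1+c}+\frac{L_1(\theta,\delta)}p .$$

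The best uniform bound we know of is $L_1\le2$, which holds for both James-Stein rules (Donoho and Johnstone 1995, Theorem 5; see also Johnstone 2019). The same constant occurs in the empirical Bayes analysis of Efron and Morris (1973). Marchand (1993) and Beran (1996) showed that the two benchmarks agree to first order. Dicker (2016) treated regression, and Hamdaoui, Benkhaled and Terbeche (2023) obtained limits under balanced loss. Hansen (2015) studied regret relative to a different benchmark, the risk envelope of a class of minimax rules. Estimators dominating $\delta^+$ go back to Shao and Strawderman (1994).

Let $-a=-2.33810\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Let $-b=-1.9863\ldots$ be the largest zero of the solution of $A''(t)=tA(t)$ with $A(0)=1$, $A'(0)=0$. For both $i=1$ and $i=2$ we obtain the following values as $p\to\infty$.

| Estimator | $\sup_\theta L_i(\theta,\delta)$ |
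|---|---|
| $\delta^{js}$ | $2$ |
| $\delta^+$ | $2-2(2\log p/p)^{1/2}+O(p^{-1/2})$ |
| infimum over rules dominating $\delta^{js}$, or $\delta^+$ | $2-4b\,p^{-1/3}+O(p^{-1/2})$ |
| infimum over all rules | $2-4a\,p^{-1/3}+O(p^{-1/2})$ |

In the last two lines the error is positive and of exact order $p^{-1/2}$. The main result, Theorem 2, extends the last line to every shell $c_0\le c\le c_1$.

The method is to reduce the problem to an eigenvalue problem. The eigenfunction supplies a prior for the lower bound, and its logarithmic derivative supplies the estimator. This idea is due to Levit (1980) and Bickel (1981), in fixed dimension. Airy functions arise in a similar way in the work of Sudijono, Dobriban and Tchetgen Tchetgen (2026) on randomized experiments. Here the eigenvalue problem concerns $|\theta|$, and it emerges as the dimension grows.

Let $f_\nu(w;\lambda)$ be the noncentral chi-square density with $\nu$ degrees of freedom and mean $\nu+\lambda$. Write $f=f_p$ and $f'=\partial f/\partial w$. We use the representation $W\mid N\sim\chi^2_{p+2N}$, where $N$ is Poisson with mean $\lambda/2$. We also use Stein's formula $R(\theta,\delta^{js})=p-n^2EW^{-1}$. Two lemmas are needed throughout.

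**LEMMA 1:** *For all $\lambda\geq 0$,*
$$\left|EW^{-1}-\frac1{n+\lambda}-\frac{2\lambda}{(n+\lambda)^3}\right|\le\frac{12}{n(n+\lambda)^2}.$$

*Proof:* We have $EW^{-1}=EY^{-1}$ with $Y=n+2N\ge n$. Let $\mu=n+\lambda$ and $Z=Y-\mu$. The first four moments of $Z$ are $0$, $2\lambda$, $4\lambda$ and $8\lambda+12\lambda^2\le12\mu^2$. Take expectations in
$$\frac1Y=\frac1\mu-\frac Z{\mu^2}+\frac{Z^2}{\mu^3}-\frac{Z^3}{\mu^4}+\frac{Z^4}{\mu^4Y}.$$
The last two terms contribute between $-4/(n\mu^2)$ and $12/(n\mu^2)$. Q.E.D.

For a bounded, piecewise smooth function $g$ with finitely many jumps, define
$$\delta_g=\delta^{js}+4g(W)X/W .$$
Let $\bar R(\lambda,\delta)$ be the average of $R(\theta,\delta)$ over the sphere $|\theta|^2=\lambda$. Part (a) of the next lemma is a form of the risk identity of Efron and Morris (1976). Part (b) is an inequality of van Trees type (see Gill and Levit 1995).

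**LEMMA 2:** *(a) We have $L_2(\theta,\delta^{js})=4\int wf'^2/f\,dw$, and*
$$R(\theta,\delta_g)-R(\theta,\delta^{js})=16\Big\{E\frac{g(W)^2}W+\int f(w;\lambda)\,dg(w)\Big\}.\tag{1.1}$$

*(b) Let $\pi(\lambda)$ have a Lipschitz square root on the real line, and be positive exactly on a bounded subinterval of $(0,\infty)$. Put*
$$k(w)=\int f\pi\,d\lambda,\qquad S=\frac{\pi'}{\pi}\,\frac{f_{p-2}}{f},\qquad D=4\iint w\Big(S-\frac{k'}k\Big)^2f\pi\,d\lambda\,dw .$$
*Then every estimator $\delta$ satisfies*
$$\int\{\bar R(\lambda,\delta)-\bar R(\lambda,\delta^{js})\}\pi\,d\lambda\ \ge\ -4\int(p+\lambda)\frac{\pi'^2}\pi\,d\lambda+D .$$

*Proof:* Take an orthogonally invariant prior under which $W$ has density $k$. The marginal density of $X$ is proportional to $k(w)w^{-n/2}$. The posterior mean is $X$ plus the gradient of the log marginal density (Brown 1971), so it equals $\delta^{js}+2(k'/k)(W)X$. The Bayes risk of $\delta$ minus that of $\delta^{js}$ is therefore
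$$E\big|\delta-\delta^{js}-2(k'/k)(W)X\big|^2-4\int wk'^2/k\,dw.\tag{1.2}$$

For the uniform prior on a sphere, $k=f$, and rules $h(W)X$ have constant risk on the sphere. This gives the formula for $L_2$. With $\delta=\delta_g$, (1.2) equals $16E(g^2/W)-16\int gf'\,dw$, and integration by parts gives (1.1).

For (b) we may assume $\int\pi=1$, by homogeneity. The Poisson representation gives
$$f'=(f_{p-2}-f)/2=-\partial f_{p-2}/\partial\lambda .$$
Hence $k'=\int f_{p-2}\pi'\,d\lambda=\int Sf\pi\,d\lambda$, and
$$4\int wk'^2/k\,dw=4\iint wS^2f\pi\,d\lambda\,dw-D .$$
The map $(u,v)\mapsto u^2/v$ is convex for $v>0$, and $wf_\nu(w;0)=\nu f_{\nu+2}(w;0)$. Applying Jensen's inequality to the Poisson mixture, we get
$$\int wf_{p-2}^2/f\,dw\le E(n+2N)=n+\lambda .\tag{1.3}$$
Substitute these relations in (1.2) and drop its first term. Q.E.D.

The left side of (1.3) equals $E[W(1+2f'/f)^2]=m-4+L_2(\theta,\delta^{js})$. Thus $L_1\le L_2\le2$ for $\delta^{js}$, with equality at $\theta=0$. This is the first line of the display of results above.

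## 2. EXPANSION OF THE RISK RATIO

The first correction to the limit is described by
$$F_1(c)=\frac{2+4c+4c^2}{(1+c)^3},\qquad F_2(c)=\frac{2(1+c)}{1+2c}.$$
Both functions equal 2 at $c=0$ and have bounded second derivatives on $[0,\infty)$. Their first derivatives are
$$F_1'(c)=-\frac{2+4c^2}{(1+c)^4},\qquad F_2'(c)=-\frac2{(1+2c)^2}.$$

**THEOREM 1:** *For $i=1,2$, uniformly in $\theta$ as $p\to\infty$,*
$$L_i(\theta,\delta^{js})=F_i(c)+O(p^{-1}).$$

*Proof:* By Stein's formula and Lemma 1,
$$L_1(\theta,\delta^{js})=\int_n^p\Big\{1-\frac{\lambda^2}{(s+\lambda)^2}\Big\}ds-\frac{2\lambda n^2}{(n+\lambda)^3}+O(p^{-1}).$$
Replacing $s$ by $p$ in the integrand, and $n$ by $p$ in the second term, costs $O(p^{-1})$ uniformly in $\lambda$. What remains is $2-2c^2/(1+c)^2-2c/(1+c)^3=F_1(c)$.

For $i=2$, the Poisson representation gives
$$\Psi(w):=2wf'/f=n-w+M(w),\qquad M(w)=E(2N\mid W=w)\ge0,\tag{2.1}$$
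and Lemma 2(a) gives $L_2(\theta,\delta^{js})=E(\Psi^2/W)$.

Given $W=w$, the probability that $N=j$ is proportional to $z^j/\{j!\,\Gamma(p/2+j)\}$, where $z=\lambda w/4$. So, conditionally, $EN(N+n/2)=z$ and $EN=zE(N+p/2)^{-1}$. Jensen's inequality yields $M(M+n)\le\lambda w\le M(M+p)$, which are bounds of Amos (1974). Hence
$$0\le M(w)-\{(p^2/4+\lambda w)^{1/2}-p/2\}\le1 .$$
With $Q=p/2+\lambda$, we have $p^2/4+\lambda w=Q^2+\lambda(w-m)$. Also
$$0\le Q+\frac x{2Q}-(Q^2+x)^{1/2}\le \frac{x^2}{2Q^3}\qquad(x\ge-Q^2).$$
It follows that $\Psi=U+\varepsilon$, where
$$U(w)=-\beta(w-m),\qquad \beta=\frac{m}{p+2\lambda},\qquad|\varepsilon(w)|\le2+\frac{(w-m)^2}m .$$

Each cumulant of $W$ is $O(m)$, so $E\varepsilon^4=O(1)$. Since $EW^{-2}\le\{(p-2)(p-4)\}^{-1}$, the Cauchy-Schwarz inequality gives $E(\varepsilon^2/W)=O(p^{-1})$. Next, $E(U\Psi/W)=2\int Uf'\,dw=2\beta$. By Lemma 1,
$$E(U^2/W)=\beta^2(m^2EW^{-1}-m)=2\beta+O(p^{-1}).$$
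The identity $\Psi^2=\varepsilon^2+2U\Psi-U^2$ now gives $E(\Psi^2/W)=2\beta+O(p^{-1})$, and $2\beta=F_2(c)$. Q.E.D.

For example, at $p=25$ and $c=1$ the expansion gives the risk ratio $.5500$. The exact value tabulated by Casella and Hwang is $.5494$, and the limit is $.5$.

## 3. THE SMALLEST POSSIBLE REMAINDER

Fix $i\in\{1,2\}$ and $c_0\ge0$. Write $F=F_i$, $\gamma=-F'(c_0)>0$, $\lambda_0=c_0p$ and $m_0=p+\lambda_0$. Define
$$\ell=\Big\{\frac{16}{\gamma(1+c_0)^2p}\Big\}^{1/3},\qquad \kappa=\gamma(1+c_0)\ell=\frac{16}{m_0\ell^2}=\Big\{\frac{16(1+c_0)\gamma^2}p\Big\}^{1/3}.$$
When $c_0=0$, both benchmarks give $\ell=2p^{-1/3}$ and $\kappa=4p^{-1/3}$. From now on $p$ is sufficiently large, and $C$ denotes positive constants that do not depend on $p$, $\theta$ or the estimator.

**THEOREM 2:** *For fixed $0\le c_0<c_1\le\infty$ and all sufficiently large $p$,*
$$C^{-1}p^{-1/2}\ \le\ \inf_\delta\ \sup_{c_0\le c\le c_1}L_i(\theta,\delta)-\{F_i(c_0)-a\kappa\}\ \le\ Cp^{-1/2},$$
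*where the infimum is over all estimators. The upper bound holds for the estimator $\delta^*$ defined in (3.6), which also satisfies $R(\theta,\delta^*)\le p$ for all $\theta$. In particular,*
$$\inf_\delta\sup_\theta\Big\{\frac{R(\theta,\delta)}{R(\theta,X)}-\frac c{1+c}\Big\}=\frac2p-\frac{4a}{p^{4/3}}+O(p^{-3/2}).$$

The proof uses two standard properties of $f$. The first is the local limit theorem. With $\sigma^2=(2+4c_0)p$ and $\phi$ the standard normal density,
$$f(w;\lambda)=\{1+o(1)\}\,\sigma^{-1}\phi\{(w-p-\lambda)/\sigma\}\tag{3.1}$$
uniformly for $\lambda=\lambda_0+O(\sqrt p)$ and $w=m_0+O(\sqrt p)$. The same formula holds for $f_{p-2}$. It follows by Fourier inversion, since the characteristic function of $W/\sigma$ is bounded in modulus by $(1+4s^2/\sigma^2)^{-p/4}$.

The second is the monotone likelihood ratio, a familiar tool in domination proofs (for example, Maruyama and Takemura 2026). For $\lambda\ge\lambda_0$, $h\ge0$ and $w_*>0$, it gives
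$$E_\lambda\{h(W);W<w_*\}\le\frac{f(w_*;\lambda)}{f(w_*;\lambda_0)}\,E_{\lambda_0}h(W).\tag{3.2}$$

We state the two halves of the argument as lemmas, since both are used again in Section 4.

**LEMMA 3:** *Fix $\alpha$, and let $y$ be a Lipschitz function that is positive on a bounded interval with left endpoint $-\alpha$ and zero elsewhere. Suppose that, on a fixed right neighborhood of $-\alpha$, $y$ is a $C^1$ function that does not depend on $p$ and has $y'(-\alpha)>0$. Put $\lambda=\lambda_0+m_0\ell(t+\alpha)$. Then every estimator satisfies*
$$\int\{\bar R(\lambda,\delta)-\bar R(\lambda,\delta^{js})\}y(t)^2dt\ge-\kappa\int\{1+\ell(t+\alpha)\}y'(t)^2dt+C^{-1}p^{-1/2}.$$

*Proof:* Apply Lemma 2(b) with $\pi(\lambda)=y(t)^2/(m_0\ell)$. Since $\kappa=16/(m_0\ell^2)$, the first term on the right is as stated. It remains to bound $D$ from below.

Restrict the integral defining $D$ to $w\in[m_0,m_0+\sqrt p]$ and $\lambda=\lambda_0+u\sqrt p$ with $1\le u\le2$. On this set $t+\alpha$ is of exact order $p^{-1/6}$. Therefore
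$$\pi\ge C^{-1}p^{-1},\qquad \sqrt p\,\pi'/\pi=2/u+o(1).$$
By (3.1), $f\ge C^{-1}p^{-1/2}$ and $f_{p-2}/f\to1$. Thus $\sqrt p\,S=2/u+o(1)$ uniformly.

The function $2/u$ is not constant on $[1,2]$, while $k'/k$ does not depend on $u$. Hence, for each $w$ in the range, $\int(S-k'/k)^2d\lambda\ge C^{-1}p^{-1/2}$. On this set $wf\pi\ge C^{-1}p^{-1/2}$, and $w$ ranges over an interval of length $\sqrt p$. So $D\ge C^{-1}p^{-1/2}$. Q.E.D.

We next construct the shrinkage function. Take $T=0$ or $T=\log p$. Let $A_T$ solve
$$A_T''=tA_T,\qquad A_T(T)=1,\qquad A_T'(T)=0,$$
and let $-a_T$ be its largest zero. By convexity, $A_T>0$ on $[0,\infty)$ and $A_T'(0)\le0$.

For $T=0$ we have $a_T=b$. For $T=\log p$, $A_T$ is proportional to $\mathrm{Ai}+\epsilon\,\mathrm{Bi}$, where
$$0<\epsilon=-\mathrm{Ai}'(T)/\mathrm{Bi}'(T)=O\{\exp(-\tfrac43T^{3/2})\}.$$
Since $-a$ is a simple zero of $\mathrm{Ai}$, it follows that $a_T=a+O(p^{-1})$. In both cases $a_T<3$.

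Put $G=A_T'/A_T$ on $(-a_T,T)$ and $G=0$ on $[T,\infty)$. Then $G$ is continuous, and $G'+G^2=t$ on $(-a_T,T)$. On $(-a_T,0)$, $G$ decreases from $+\infty$ to $G(0)\le0$. Given a fixed $\eta>0$, let $t_0\in(-a_T,0)$ solve $G(t_0)=\eta\ell\sqrt p$. On $(-a_T,t_0)$ we have $(1/G)'=1-t/G^2\ge1$, so
$$0<t_0+a_T\le(\eta\ell\sqrt p)^{-1}=O(p^{-1/6}).\tag{3.3}$$

Given a point $w_*=m_0+O(\sqrt p)$, define
$$t(w)=t_0+\ell^{-1}\log(w/w_*),\qquad g(w)=\ell^{-1}G\{t(w)\}\qquad(w\ge w_*).\tag{3.4}$$
Then $g(w_*)=\eta\sqrt p$. Moreover, $wg'+g^2$ equals $\ell^{-2}t(w)$ where $t(w)<T$, and $0$ where $t(w)>T$. The contribution of $(w_*,\infty)$ to (1.1) is therefore
$$H(\lambda)=\kappa\,E\{t(W)\,m_0/W;\ W>w_*,\ t(W)<T\}.$$

**LEMMA 4:** *If an estimator $\delta$ satisfies*
$$R(\theta,\delta)-R(\theta,\delta^{js})\le H(\lambda)-3\kappa P_\lambda(W<w_*)\quad\text{for all }\lambda\ge\lambda_0,\tag{3.5}$$
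*then $\sup_{c\ge c_0}L_i(\theta,\delta)\le F(c_0)-a_T\kappa+O(p^{-1/2})$.*

*Proof:* On the event in the definition of $H$, we have $|t(W)|\le T+3$ and $m_0/W=1+O(\ell\log p)$. Replacing $m_0/W$ by 1 therefore changes $H$ by $O(p^{-2/3}\log^2p)$. Since $t_0\ge-3$ and $T\ge0$, the right side of (3.5) is at most
$$\kappa E\min\{t_0+\ell^{-1}\log_+(W/w_*),\,T\}+O(p^{-1/2}),$$
uniformly in $\lambda$.

Suppose first that $c-c_0>p^{-1/4}$. Theorem 1 and the monotonicity of $F$ give
$$L_i(\theta,\delta)\le F(c_0+p^{-1/4})+\kappa T+O(p^{-1/2})\le F(c_0)-\tfrac12\gamma p^{-1/4},$$
which is smaller than the asserted bound.

Now suppose that $0\le c-c_0\le p^{-1/4}$. Since $W$ has variance $O(p)$,
$$E\log_+(W/w_*)\le \frac{E(W-w_*)_+}{w_*}\le\frac{c-c_0}{1+c_0}+O(p^{-1/2}).$$
As $\kappa/\ell=\gamma(1+c_0)$, we obtain
$$L_i(\theta,\delta)\le F(c)+\gamma(c-c_0)+\kappa t_0+O(p^{-1/2}).$$
Taylor's theorem gives $F(c)+\gamma(c-c_0)=F(c_0)+O(p^{-1/2})$, and (3.3) gives $\kappa t_0=-a_T\kappa+O(p^{-1/2})$. Q.E.D.

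*Proof of Theorem 2:* For the lower bound, apply Lemma 3 with $\alpha=a$ and
$$y(t)=\mathrm{Ai}(t)\min\{1,(1+\log p-t)_+\},\qquad t\ge-a .$$
Here $c-c_0=(1+c_0)\ell(t+a)$, so the prior is supported in $[c_0,c_1]$ for large $p$. Let $V$ be the supremum of $L_i(\theta,\delta)$ on this shell, which we may assume finite. By Theorem 1 and Taylor's theorem,
$$\bar R(\lambda,\delta)-\bar R(\lambda,\delta^{js})\le V-F(c_0)+\kappa(t+a)+C\{\ell^2(t+a)^2+p^{-1}\}.$$
The functions $\mathrm{Ai}$ and $\mathrm{Ai}'$ decay faster than exponentially, so Lemma 3 gives
$$\{V-F(c_0)+a\kappa\}\int y^2\ge-\kappa\int(y'^2+ty^2)-O(p^{-2/3})+C^{-1}p^{-1/2}.$$
Since $(\mathrm{Ai}\,\mathrm{Ai}')'=\mathrm{Ai}'^2+t\,\mathrm{Ai}^2$, the integral on the right would vanish for $y=\mathrm{Ai}$. The truncation changes it by $O(p^{-1})$. Also $\int y^2$ tends to a positive constant. This proves the lower bound.

For the upper bound, take $T=\log p$, $w_*=m_0$ and $\eta=\{16(1+2c_0)^{1/2}\}^{-1}$. Define
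$$\delta^*=\delta_g,\qquad g(w)=\begin{cases}2\eta\sqrt p,&w<w_*,\\ \ell^{-1}G\{t(w)\},&w\ge w_*.\end{cases}\tag{3.6}$$
The function $g$ drops by $\eta\sqrt p$ at $w_*$, so (1.1) reads
$$R(\theta,\delta^*)-R(\theta,\delta^{js})=64\eta^2pE(W^{-1};W<w_*)-16\eta\sqrt p\,f(w_*;\lambda)+H(\lambda).\tag{3.7}$$
Apply (3.2) with $h(w)=64\eta^2p/w+3\kappa$, and use $EW^{-1}\le1/n$. We see that (3.5) holds provided
$$64\eta^2p/n+3\kappa\le16\eta\sqrt p\,f(w_*;\lambda_0).$$
The left side tends to $64\eta^2$. By (3.1), the right side tends to $256\eta^2\phi(0)/\sqrt2>72\eta^2$. Thus Lemma 4 applies, and $a_T=a+O(p^{-1})$ gives the upper bound.

Finally, for every $\theta$, (3.7) is at most
$$16\max(4\eta^2p,\ T\ell^{-2})\,EW^{-1}\le n^2EW^{-1}=p-R(\theta,\delta^{js}).$$
Hence $R(\theta,\delta^*)\le p$. Q.E.D.

Theorems 1 and 2 show that, on each shell, the worst-case remainder in the risk ratio of $\delta^{js}$ is optimal to order $p^{-1}$ but not to order $p^{-4/3}$. Table 1 lists the coefficients. The estimator $\delta^*$ differs from $\delta^{js}$ only when $W<m_0+O(p^{2/3}\log p)$. For $c_0=0$ it is the same estimator for both benchmarks.

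These expansions are asymptotic and should not be used numerically for moderate $p$. Indeed, $2-4ap^{-1/3}$ is negative for $p\le102$. We have determined the order and sign of the next term, but not its coefficient.

## 4. THE POSITIVE PART JAMES-STEIN ESTIMATOR

Taking the positive part lowers the worst-case remainder, but by a smaller order than Theorem 2 allows.

**THEOREM 3:** *For $i=1,2$, as $p\to\infty$,*
$$\sup_\theta L_i(\theta,\delta^+)=2-2\Big(\frac{2\log p}p\Big)^{1/2}+O(p^{-1/2}).$$
*For each fixed $c_0>0$, the expansion of Theorem 1 holds for $\delta^+$ uniformly in $c\ge c_0$.*

*Proof:* We have $\delta^+=\delta_{g_+}$ with $g_+(w)=(n-w)_+/4$. Let $\Gamma=R(\theta,\delta^{js})-R(\theta,\delta^+)$. By (1.1),
$$\Gamma=4P(W<n)-E\{(n-W)_+^2/W\}.$$
By (2.1),
$$4P(W<n)=4\int(n-w)_+f'\,dw\ge2E\{(n-W)_+^2/W\}.$$
Hence
$$P(W\le n-\sqrt p)\le\Gamma\le4P(W<n).\tag{4.1}$$
Chebyshev's inequality gives $P(W<n)\le(2p+4\lambda)/\lambda^2$, which proves the last assertion.

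The law of $W$ is that of a sum of $p$ independent copies of $(\sqrt c+Z)^2$, with $Z$ standard normal. By the Berry-Esseen theorem, uniformly in $x$ and $c\le1$,
$$P(W\le x)=\Phi\{(x-m)/(2p+4\lambda)^{1/2}\}+O(p^{-1/2}).$$

Let $c_*=(2\log p/p)^{1/2}$. At $c=c_*$ and $x=n$, the argument of $\Phi$ is $-\{\log p+o(1)\}^{1/2}$. So $\Gamma=O(p^{-1/2})$ there, and Theorem 1 gives $L_i(\theta,\delta^+)=2-2c_*+O(p^{-1/2})$.

For $c\ge c_*-2p^{-1/2}$, Theorem 1 and $\Gamma\ge0$ give $L_i(\theta,\delta^+)\le2-2c_*+O(p^{-1/2})$.

At $c=c_*-2p^{-1/2}$ and $x=n-\sqrt p$, the argument of $\Phi$ is $-(\log p)^{1/2}+2^{-1/2}+o(1)$. Thus
$$P(W\le n-\sqrt p)=p^{-1/2}\exp[\{2^{-1/2}+o(1)\}(\log p)^{1/2}]\ge2c_*$$
for large $p$. This probability increases as $c$ decreases. By (4.1), $L_i(\theta,\delta^+)\le2-2c_*+O(p^{-1})$ for all smaller $c$. Q.E.D.

A gain of order $p^{-1/3}$ remains possible when no increase in risk is allowed at any $\theta$, although the constant is smaller.

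**THEOREM 4:** *Let $\mathcal D$ be the class of estimators with $R(\theta,\delta)\le R(\theta,\delta^{js})$ for all $\theta$. For $i=1,2$ and all sufficiently large $p$,*
$$C^{-1}p^{-1/2}\le\inf_{\delta\in\mathcal D}\sup_\theta L_i(\theta,\delta)-(2-4b\,p^{-1/3})\le Cp^{-1/2}.$$
*The upper bound holds for an estimator whose risk is strictly less than that of $\delta^+$ at every $\theta$. The same bounds therefore hold for the class of estimators dominating $\delta^+$.*

*Proof:* Use the notation of Section 3 with $c_0=0$ and $T=0$.

For the lower bound, apply Lemma 3 with $\alpha=b$, $y=A_0$ on $[-b,0]$, and $y(t)=(1-\ell t)_+$ for $t\ge0$. The part $t>0$ contributes $O(\ell)$ to the integral on the right. Since $\delta\in\mathcal D$, it contributes at most $0$ to the integral on the left.

Let $V=\sup_\theta L_i(\theta,\delta)$. On $[-b,0]$, Theorem 1 bounds the risk difference by $V-2+\kappa(t+b)+O(\ell^2)$. Therefore
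$$(V-2+b\kappa)\int_{-b}^0A_0^2\ \ge\ -\kappa\int_{-b}^0(A_0'^2+tA_0^2)-O(p^{-2/3})+C^{-1}p^{-1/2}.$$
The integral on the right is zero, because $A_0A_0'$ vanishes at both endpoints. This proves the lower bound.

For the upper bound we join (3.4) to $\delta^+$ by a perturbation of varying sign, in the spirit of Shao and Strawderman (1994). Put
$$q=\exp\{1/(4\sqrt n)\},\qquad w_j=nq^{j-1}\quad(0\le j\le4),\qquad w_*=w_4 .$$
Let $\omega(w)=f(w;0)/f(n;0)$ for $w\le n$, and $\omega(w)=1$ for $w\ge n$. Then $\omega'/\omega=2g_+/w$. Define
$$s_j=(-1)^{j+1}\binom4j\frac{\omega(w_j)f(n;0)}{f(w_j;0)},\qquad s=\sum_{j=0}^4s_j .$$
Since $\log\{f(n;0)/f(w_j;0)\}\to(j-1)^2/64$, we have
$$s\to3-6e^{1/64}+4e^{4/64}-e^{9/64}=0.012\ldots>0 .$$

Let $\eta>0$ be a constant to be chosen. Define $g$ by (3.4) for $w\ge w_*$, and by
$$g(w)=\frac{2\eta\sqrt p}{s\,\omega(w)}\sum_{j:\,w_j\le w}s_j\qquad(w<w_*).$$
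On $(0,w_*]$, the measure $d(\omega g)$ consists of masses $2\eta\sqrt p\,s_j/s$ at the five points $w_j$, together with an additional mass $-\eta\sqrt p$ at $w_*$. Let $\delta^{**}=\delta_{g_++g}$. Subtracting (1.1) for $g_+$ from (1.1) for $g_++g$, and using $dg+(2g_+g/w)\,dw=\omega^{-1}d(\omega g)$, we obtain
$$R(\theta,\delta^{**})-R(\theta,\delta^+)=16E\Big(\frac{g^2}W;W<w_*\Big)+\frac{32\eta\sqrt p}s\sum_js_j\frac{f(w_j;\lambda)}{\omega(w_j)}-16\eta\sqrt p\,f(w_*;\lambda)+H(\lambda).$$

We bound the first three terms in turn. The function $g$ vanishes below $w_0$, and $|g|\le C\eta\sqrt p$ on $[w_0,w_*)$. So the first term is at most $C_1\eta^2P_\lambda(W<w_*)$, where $C_1$ is an absolute constant.

The Poisson representation gives $f(w;\lambda)=f(w;0)\sum_{r\ge0}v_rw^r$ with all $v_r\ge0$. Hence
$$\sum_js_j\frac{f(w_j;\lambda)}{\omega(w_j)}=-f(n;0)\sum_{r\ge0}v_rw_0^r(1-q^r)^4\le0 .$$

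By (3.2) with $h=1$, and by (3.1), there is an absolute constant $C_2>0$ such that
$$16\sqrt p\,f(w_*;\lambda)\ge16\sqrt p\,f(w_*;0)P_\lambda(W<w_*)\ge C_2P_\lambda(W<w_*).$$

Choosing $\eta=C_2/(2C_1)$, we conclude that for every $\theta$,
$$R(\theta,\delta^{**})-R(\theta,\delta^+)\le H(\lambda)-\tfrac12C_2\eta\,P_\lambda(W<w_*).$$
Since $T=0$, we have $H\le0$, so the right side is strictly negative. Since $R(\theta,\delta^+)\le R(\theta,\delta^{js})$ and $\kappa\to0$, condition (3.5) also holds for large $p$. Lemma 4, with $a_T=b$, gives the upper bound. Q.E.D.

Because $b<a$, an estimator that attains the expansion in Theorem 2 for $c_0=0$ cannot dominate $\delta^{js}$ when $p$ is large.

## REFERENCES

- Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.*, 28, 239-251.
- Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics*, 91-110. VSP, Utrecht.
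- Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9, 1301-1309.
- Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42, 855-903.
- Casella, G. and Hwang, J. T. (1982). Limit expressions for the risk of James-Stein estimators. *Canad. J. Statist.*, 10, 305-309.
- Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 1-37.
- Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.*, 90, 1200-1224.
- Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.*, 68, 117-130.
- Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.*, 4, 11-21.
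- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1, 59-79.
- Hamdaoui, A., Benkhaled, A. and Terbeche, M. (2023). On minimaxity and limit of risks ratio of James-Stein estimator under the balanced loss function. *Kragujevac J. Math.*, 47, 459-479.
- Hansen, B. E. (2015). Shrinkage efficiency bounds. *Econometric Theory*, 31, 860-879.
- Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft.
- Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.*, 25, 552-568.
- Marchand, E. (1993). Estimation of a multivariate mean with constraints on the norm. *Canad. J. Statist.*, 21, 359-366.
- Maruyama, Y. and Takemura, A. (2026). Improving the James-Stein estimator via q-number shrinkage. arXiv:2609.39614.
- Shao, P. Y.-S. and Strawderman, W. E. (1994). Improving on the James-Stein positive-part estimator. *Ann. Statist.*, 22, 1517-1538.
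- Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

**TABLE 1:** Coefficients in Theorem 2. The minimax value of $L_i$ on $c_0\le c\le c_1$ is $F_i(c_0)-K_i\,p^{-1/3}+O(p^{-1/2})$, where $K_i=a\{16(1+c_0)F_i'(c_0)^2\}^{1/3}$.

| $c_0$ | $F_1(c_0)$ | $K_1$ | $F_2(c_0)$ | $K_2$ |
|---|---|---|---|---|
| 0 | 2.000 | 9.352 | 2.000 | 9.352 |
| 0.5 | 1.481 | 4.758 | 1.500 | 4.249 |
| 1 | 1.250 | 3.860 | 1.333 | 2.723 |
| 2 | 0.963 | 3.117 | 1.200 | 1.578 |
| 5 | 0.565 | 1.966 | 1.091 | 0.695 |
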